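# Which Aggregates Have Mergeable Sketches over Probabilistic Data Streams?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream of independent uncertain items defines a distribution over possible worlds, and hence a distribution for every aggregate query. Small synopses are known for the expectations of several particular aggregates. The standard general method samples whole worlds and sketches each one, so it needs about $1/\delta$ sketches to notice an event of probability $\delta$.

We determine when mergeable sketches can do exponentially better, counting space only. First, suppose that every possible outcome of every item has probability at least $p$. Then any mergeable sketch for an aggregate on ordinary streams yields one for its tail probabilities, with space overhead $\mathrm{poly}(1/p,1/\epsilon,\log(1/\delta))$. The error is a factor $1\pm\epsilon$ in the probability and in the threshold, plus an additive $\delta$. Second, for unrestricted probabilities, we give necessary and sufficient conditions for polylogarithmic space. One characterization covers the tails of every nonnegative aggregate, and another covers the expectation of every polynomially bounded one. Both hold under tuple-level and under value-level uncertainty. As an application, we classify both tails of all frequency moments. The lower tail of the self-join size has polylogarithmic sketches, while its upper tail needs $\delta^{-1+O(\epsilon)}$ bits on large streams.

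**Keywords:** Data Streams, Uncertain Data, Mergeable Sketches, Rare Events.

## 1. INTRODUCTION

When the records of a stream are uncertain, an aggregate query has a random answer. A user may want its expectation, or the chance that it crosses a threshold. The second quantity often matters most when it is small, as with the risk that a network is disconnected or that a join exceeds its budget. Small probabilities also affect the first, since an expectation can be dominated by unlikely worlds.

For ordinary streams there is a large library of sketches, and one would like to reuse it. The natural way is to draw possible worlds as the data arrives and to sketch each of them. This works for every aggregate in the library, but an event of probability $10^{-9}$ calls for a billion sketches. The alternative has been to design a new algorithm for each aggregate. This paper gives a general reduction that avoids the cost of sampling whole worlds, and identifies the aggregates for which that cost cannot be brought down to a polylogarithm.

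**Prior Work.** Jayram, Kale and Vee [13] introduced probabilistic streams with value-level uncertainty. Cormode and Garofalakis [9] set the goal of describing the distribution of an aggregate in small space. They estimated the expectations of $F_0$ and $F_2$ with relative error, and their variances with additive error. They also analyzed a universal algorithm that samples $O(\mathsf{Var}[F]/(\epsilon^2\mathsf{E}^2[F]))$ worlds. Jayram *et al.* [14] treated the expectations of several aggregates concurrently. McGregor and Muthukrishnan [16] asked for a characterization of the problems that reduce from probabilistic to ordinary streams without significant loss in space or accuracy. Tail probabilities have been studied for stored databases [5, 19], and with additive error for range counts [1]. We know of no earlier general reduction whose space is polylogarithmic in $1/\delta$.

Several of our tools have precedents. Averaging over all recombinations of independent samples is the product-form estimator of Kuntz *et al.* [15]; we apply it to a random partition and bound its error for arbitrary functions. That bound uses hypercontractivity [18] for erasures, a channel studied by Nair and Wang [17]. Our thinning step is a form of pivotal sampling [10], organized by levels as in mergeable quantile summaries [2]. Our needle number is a version, with a multiplicative gap, of *non-redundancy*, which governs the sparsification of set systems [8] and the streaming satisfiability of constraint problems [20]. Those results concern deterministic inputs.

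**Our Contributions.** Throughout, items are independent, aggregates do not depend on arrival order, sketches are mergeable, and computation and shared randomness are free.

• **A Universal Estimator Based on Recombining Worlds.** We cut a few sampled worlds into fragments, sketch the fragments, and recombine them at query time. If every outcome has probability at least $p$, then $O(\log^2(1/\delta)/(\epsilon p)^2)$ fragments estimate any event of probability $\delta$ to relative error $\epsilon$ (Section 3).

• **A Characterization for Expectations.** The expectation of a polynomially bounded nonnegative aggregate has polylogarithmic sketches exactly when the aggregate has such sketches on ordinary streams and its *influence number* is polylogarithmic (Sections 4 and 5). This answers the question of [16] for mergeable sketches of polylogarithmic size.

• **A Characterization for Tails.** The same statement holds for the tails of any nonnegative aggregate, with a combinatorial *needle number* $k$ in place of the influence number. If ordinary sketches take $s$ bits, then under tuple-level uncertainty we use about $sk^{1+\theta}$ bits, for any fixed $\theta>0$. Some aggregates need about $sk$ bits (Section 6).

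• **Both Tails of Every Frequency Moment.** We decide which tails of $F_\alpha$ have polylogarithmic sketches, for each $\alpha\ge0$ and each uncertainty model. The two models have different answers (Section 7).

## 2. PROBABILISTIC STREAM AND SKETCH MODEL

Tuples come from $[M]$, and $\bot$ stands for no tuple. An *item* is a finite list of *alternatives*. Each alternative has an *outcome* in $[M]\cup\{\bot\}$ and a positive *mass*, and the masses sum to 1. Several alternatives may have the same outcome. A probabilistic stream $\mathcal S$ is a sequence of $|\mathcal S|\le N$ items. Each item independently draws one alternative, and the *world* $G$ is the multiset of tuples drawn. We write $+$ for multiset union.

In the *tuple-level* model [9], the outcomes of an item lie in one set $\{t,\bot\}$, and $\langle t,p\rangle$ denotes the item that yields $t$ with probability $p$. In the *value-level* model [13] they are unrestricted. We fix either model, and all definitions refer to it. A stream is *certain* if each item has only one outcome.

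An *aggregate* is any function $F$ from multisets of at most $N$ tuples to $[0,\infty]$. Its upper tail is $T(x)=\Pr[F(G)\ge x]$. The lower tail of $F$ is the upper tail of $1/F$.

**Sketches.** A *sketch* of size $s$ is a one-pass algorithm that keeps at most $s$ bits between arrivals, together with a decoder. The input may be divided among any number of streams, which are processed separately with shared randomness. The decoder receives all the final states and answers a query about the union. For each input and query, it must be correct with probability at least $2/3$. For $\epsilon,\delta\in(0,1/10]$ we consider three tasks.

- An *ordinary $\epsilon$-sketch* reads certain streams. Given $x>0$, it must say yes if $F(G)>(1+\epsilon)x$ and no if $F(G)<x/(1+\epsilon)$. Any mergeable $(1+\epsilon)$-approximation does this.
- An *$(\epsilon,\delta)$-mean sketch*, for $F$ scaled into $[0,1]$, returns $\hat\mu$ with $|\hat\mu-\mathsf E F(G)|\le\epsilon\,\mathsf EF(G)+\delta$.
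- An *$(\epsilon,\delta)$-tail sketch*, given $x>0$, returns $\hat T(x)$ with
$$(1-\epsilon)\,T((1+\epsilon)x)-\delta\ \le\ \hat T(x)\ \le\ (1+\epsilon)\,T(x/(1+\epsilon))+\delta .$$

The threshold $x$ is revealed only to the decoder. We denote the least sizes by $s_\epsilon(F)$, $\mathrm{Mean}_{\epsilon,\delta}(F)$ and $\mathrm{Tail}_{\epsilon,\delta}(F)$. These sizes, and the two numbers defined next, are taken to be at least 1.

**Two Obstacles to Sketching.** An unlikely outcome is hard to discard if later data can single it out. We measure this in two ways.

A *base* is a list $y=(y_1,\dots,y_m)$ of outcomes, which we also read as a multiset of tuples. A *move* $e$ replaces one entry, its *source*, by a different outcome, its *target*. The result is written $y^e$. In the tuple-level model, an entry and all its targets must lie in one set $\{t,\bot\}$.

DEFINITION 2.1. *A set of moves on a base $y$ is an* $\eta$-needle set *if, for each move $e$ in it, there is a multiset $C$ with $|C|+m\le N$ such that*
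$$F(C+y^e)>(1+\eta)\max\Big\{F(C+y),\ \max_{e'\ne e}F(C+y^{e'})\Big\},$$
*where $e'$ ranges over the set. The* needle number $k_\eta(F)$ *is the largest size of such a set.*

DEFINITION 2.2. *An alternative $A$ of a stream $\mathcal S$ is* $(\gamma,\delta)$-influential *if there is a multiset $C$ with $|C|+|\mathcal S|\le N$ such that*
$$\mathsf E\big[F(G+C)\,\mathbf 1\{A\text{ is drawn}\}\big]>\gamma\,\big(\mathsf E F(G+C)+\delta\big).$$
*The* influence number $\kappa_{\gamma,\delta}(F)$ *is the largest size of a set of influential alternatives, in one stream, whose total mass is at most 1.*

EXAMPLE 2.3. *Take the tuple-level model. The needle number of MAX is 1, since only the largest insertion can win. For $F_2$, take an all-$\bot$ base with moves that insert different tuples. With $C=\{t\}$, inserting $t$ gives 4 and any other move gives 2. So $k_{1/2}(F_2)\ge\min(M,N-1)$.*

*Now let $F(G)=1$ if $G$ consists of two equal tuples, and $F(G)=0$ otherwise. This has a tiny ordinary sketch. But in the stream $(\langle t,1/b\rangle:t\in[b])$, every tuple $t$ is $(\frac13,\frac1{3b})$-influential, with $C=\{t\}$.*

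Our main theorem says that these are the only obstacles. Consider an aggregate defined for all $M$ and $N$. Call a quantity *small* if it is bounded by a fixed polynomial in $1/\epsilon$ and $\log(MN/\delta)$, for all values of these parameters.

THEOREM 2.4. *In either uncertainty model:*

1. *$\mathrm{Tail}_{\epsilon,\delta}(F)$ is small if and only if $s_\epsilon(F)$ and $k_\epsilon(F)$ are small.*
2. *If the nonzero values of $F$ lie in $[(MN)^{-O(1)},1]$, then $\mathrm{Mean}_{\epsilon,\delta}(F)$ is small if and only if $s_\epsilon(F)$ and $\kappa_{\epsilon,\delta}(F)$ are small.*

The proof is completed in Section 6.2. Our lower bounds use the standard INDEX bound (see [4]). Alice has $b$ uniformly random bits and sends one message to Bob. If Bob can guess a uniformly chosen bit with probability $1/2+\beta$, then the message has $\Omega(\beta^2b)$ bits, even with shared randomness.

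We fix a constant $\theta\in(0,1]$, on which implied constants may depend, and write
$$\epsilon_0=\epsilon/4,\qquad \delta_0=\delta/10,\qquad \ell=\ln(20/\delta).$$
The symbol $P$ denotes a factor of the form $(\log(MN/\delta)/\epsilon)^{O(1/\theta)}$.

## 3. WARM-UP: STREAMS WITHOUT RARE OUTCOMES

In this section the items have independent outcomes $X=(X_1,\dots,X_N)$, and every possible value of every $X_i$ has probability at least $p$. Certain items are allowed.

### 3.1 Universal Recombination-Based Algorithm

Give each item an independent uniform color $c(i)\in[L]$, and draw $n$ independent copies $X^1,\dots,X^n$ of $X$. The *fragment* $(g,j)$ consists of the outcomes, in copy $j$, of the items of color $g$. Each $J\in[n]^L$ picks one fragment per color. This gives a *recombination* $X^J$, whose $i$th coordinate is $X_i^{J_{c(i)}}$. For a function $f$ of the outcomes, put
$$\hat Z=n^{-L}\sum_J f(X^J).$$
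Each $X^J$ is distributed as $X$, so $\hat Z$ is unbiased. It averages $n^L$ worlds built from only $Ln$ fragments.

EXAMPLE 3.1. *Let every tuple have probability $1/2$, and let $f$ indicate that $h$ particular tuples all appear. Sampling needs about $2^h$ worlds. If the $h$ tuples get different colors, then $\hat Z$ is a product of $h$ independent averages of $n$ coins. Its relative variance is $(1+1/n)^h-1$, so $n=O(h/\epsilon^2)$ suffices.*

For general $f$, we show that revealing a small random set of coordinates says little about $f$. For $R\subseteq[N]$, write $f_R=\mathsf E[f\mid X_i,\ i\in R]$. For $a\ge1$, write $B_a(y)=y^a-1-a(y-1)$, which is nonnegative for $y\ge0$.

LEMMA 3.2. *Let $R$ contain each index independently with probability $\tau\le p^\theta$, and let $\rho=1+\theta\tau p^{-\theta}$. For every $f\ge0$,*
$$\mathsf E f_R^{1+\theta}\le(\mathsf E f^\rho)^{(1+\theta)/\rho}.$$

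*Proof:* Put $a=1+\theta$, so that $1\le\rho\le a$. First let $N=1$, and scale so that $\mathsf Ef=1$. Then $f\le1/p$. For $0<y\le1/p$ we have $y^{a-\rho}\le p^{-\theta}$, and therefore
$$\tau B_a''(y)=\tau a\theta y^{a-2}\le a(\rho-1)y^{\rho-2}=(a/\rho)B_\rho''(y).$$
Both $B_a$ and $B_\rho$ vanish at 1, as do their derivatives. Hence $\tau B_a\le(a/\rho)B_\rho$ on $[0,1/p]$, and
$$\mathsf Ef_R^a=1+\tau\mathsf EB_a(f)\le1+\tfrac a\rho\mathsf EB_\rho(f)\le(1+\mathsf EB_\rho(f))^{a/\rho}=(\mathsf Ef^\rho)^{a/\rho}.$$

The general case is the usual induction. Let $Y_i$ equal $X_i$ if $i\in R$, and a blank otherwise. Let $Y'=(Y_2,\dots,Y_N)$ and $g=\mathsf E[f\mid X_1,Y']$. Then
$$\|f_R\|_a\le\big\|\,\|g\|_{L^\rho(X_1)}\big\|_{L^a(Y')}\le\big\|\,\|g\|_{L^a(Y')}\big\|_{L^\rho(X_1)}\le\|f\|_\rho .$$
The three steps use the case $N=1$, Minkowski's inequality with $\rho\le a$, and the induction hypothesis. ∎

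THEOREM 3.3. *Let $f\ge0$ have mean $Z>0$ and satisfy $\mathsf Ef^2\le e^\ell Z^2$. Take*
$$L=\lceil2\ell p^{-\theta}\rceil,\qquad n=\big\lceil(1100L/(\theta\epsilon_0^2))^{1/\theta}\big\rceil .$$
*Then $\Pr[|\hat Z-Z|>\epsilon_0Z]\le1/50$. The number of fragments is $O(\ell^{1+1/\theta}\epsilon^{-2/\theta}p^{-1-\theta})$.*

*Proof:* Scale so that $Z=1$. For $1\le\rho\le2$, Jensen's inequality under the density $f$ gives $\mathsf Ef^\rho\le(\mathsf Ef^2)^{\rho-1}\le e^{\ell(\rho-1)}$. So for a random set $R$ of any rate $\tau$,
$$\mathsf Ef_R^{1+\theta}\le\exp(2\ell\tau p^{-\theta}).\tag{1}$$
For $\tau\le p^\theta$ this follows from Lemma 3.2. For larger $\tau$, use $\mathsf Ef_R^{1+\theta}\le\mathsf Ef^{1+\theta}\le e^{\ell}$.

Permuting the copies within a color preserves both $\hat Z$ and the joint distribution. Hence $\mathsf E\hat Z^{1+\theta}=\mathsf E[f(X^1)\hat Z^\theta]$. Group the recombinations by the set $I$ of colors on which they use copy 1. This gives
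$$\mathsf E[\hat Z\mid c,X^1]\le\sum_{I\subseteq[L]}n^{-|I|}f_{c^{-1}(I)}(X^1).$$
The function $y^\theta$ is concave and subadditive, and $\mathsf E[f f_R^\theta]=\mathsf Ef_R^{1+\theta}$. The set $c^{-1}(I)$ contains each index independently with probability $|I|/L$. So (1) yields
$$\mathsf E\hat Z^{1+\theta}\le\sum_I n^{-\theta|I|}\,\mathsf Ef_{c^{-1}(I)}^{1+\theta}\le\sum_I(en^{-\theta})^{|I|}=(1+en^{-\theta})^L\le1+\frac{2e\theta\epsilon_0^2}{1100}.$$
Since $\mathsf E\hat Z=1$, we get $\mathsf EB_{1+\theta}(\hat Z)\le2e\theta\epsilon_0^2/1100$. On $(0,2]$ we have $B_{1+\theta}''\ge\theta/2$. By convexity, $B_{1+\theta}(y)\ge\theta\epsilon_0^2/4$ whenever $|y-1|\ge\epsilon_0$. Markov's inequality bounds the failure probability by $8e/1100<1/50$. ∎

With $\theta=1$ there are $O(\ell^2/(\epsilon p)^2)$ fragments. The universal bound of [9] for the same $f$ is $O(e^\ell/\epsilon^2)$ worlds.

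### 3.2 From Fragments to Sketches

The *array* holds an ordinary $\epsilon_0$-sketch of each fragment, and all fragments use the same shared randomness. If there are several input streams, each has its own array. The decoder can query any recombination by collecting the appropriate states. We keep $O(\ell)$ independent copies of the ordinary sketch and take majorities, so that each query errs with probability at most $\delta_0/10$.

Write $\hat{\mathsf E}$ for the average over recombinations. Let $\hat T(x)$ be the fraction of them on which the decoder says yes to $x$. For the mean, put $w=\lceil1/\delta_0\rceil$ and $\hat\mu=w^{-1}\sum_{j=1}^w\hat T(j/w)$. By Markov's inequality, with probability at least $0.9$, wrong answers have weight at most $\delta_0$ in the average being used.

The analysis uses the ramp
$$\phi_z(y)=\max\{\delta_0,\min\{1,(y/z)^d\}\},\qquad d=\ln(1/\delta_0)/\ln(1+\epsilon_0).$$
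It satisfies
$$\mathbf 1\{y\ge z\}\le\phi_z(y)\le\delta_0+\mathbf 1\{y>z/(1+\epsilon_0)\}.\tag{2}$$
The *test functions* for a tail query $x$ are $\phi_{z_1}(F)$ and $\phi_{z_2}(F)$, where $z_1=x/(1+\epsilon_0)$ and $z_2=(1+\epsilon_0)^2x$. The test function for the mean is $(F+\delta_0)/2$. Every test function $f$ takes values in $[e^{-\ell},1]$, so $\mathsf Ef^2\le e^\ell(\mathsf Ef)^2$.

LEMMA 3.4. *Let $\mathsf E'$ be the expectation under a distribution within total variation distance $\delta_0$ of the true one. Suppose that wrong answers have weight at most $\delta_0$, and that each test function $f$ of the query satisfies*
$$(1-\epsilon_0)^2\,\mathsf E'f\le\hat{\mathsf E}f\le(1+\epsilon_0)^2\,\mathsf E'f .$$
*Then $\hat T(x)$, or $\hat\mu$, meets the $(\epsilon,\delta)$ guarantee.*

*Proof:* By (2) and the definition of an ordinary sketch,
$$\hat{\mathsf E}\phi_{z_2}(F)-2\delta_0\le\hat T(x)\le\hat{\mathsf E}\phi_{z_1}(F)+\delta_0 .$$
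Also by (2), $\mathsf E'\phi_{z_2}(F)\ge T((1+\epsilon)x)-\delta_0$ and $\mathsf E'\phi_{z_1}(F)\le T(x/(1+\epsilon))+2\delta_0$. For the mean, counting thresholds gives
$$\hat{\mathsf E}F/(1+\epsilon_0)-2\delta_0\le\hat\mu\le(1+\epsilon_0)\hat{\mathsf E}F+\delta_0,$$
and $|\mathsf E'F-\mathsf EF|\le\delta_0$. Both claims follow, because $(1+\epsilon_0)^3\le1+\epsilon$ and $(1-\epsilon_0)^3\ge1-\epsilon$. ∎

Together with Theorem 3.3, this proves the following.

COROLLARY 3.5. *On streams whose possible outcomes all have probability at least $p$, every aggregate $F$ has an $(\epsilon,\delta)$-tail sketch of size*
$$O\big(s_{\epsilon/4}(F)\cdot\ell^{2+1/\theta}\epsilon^{-2/\theta}p^{-1-\theta}\big).$$
*If $F$ takes values in $[0,1]$, the same bound holds for an $(\epsilon,\delta)$-mean sketch.*

This reduction uses the ordinary sketch as a black box, with $O(n\ell)$ updates per item. For example, a spanning forest is an ordinary sketch for graph connectivity. So when edge probabilities are bounded away from 0 and 1, we can estimate the probability of disconnection, with relative error $\epsilon$ and additive error $\delta$, from $\mathrm{poly}(\ell/\epsilon)$ forests.

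## 4. THINNING RARE OUTCOMES

We now allow arbitrary probabilities. A buffer in front of the array randomly deletes or doubles alternatives of small mass, and holds back those that it cannot safely treat.

Let $H=\lceil\log_2(N(M+1)/\delta_0)\rceil$. Round the outcome probabilities of each item to multiples of $2^{-H}$, keeping their sum equal to 1 and adding no outcome. This moves the distribution of $G$ by at most $\delta_0$ in total variation. Then use binary expansions to split each outcome into alternatives of mass $2^{-v}$. We call $v$ the *level*.

The buffer has parameters $b$ and $p\le1/(2b)$. An alternative is *light* if its mass is less than $p$. A *pair* is two light alternatives of equal mass in the same item, called its *owner*. A *batch* is a set of $b$ disjoint pairs of one level whose owners are either all equal or all different. Figure 1 gives the algorithm, except for the rule that selects a pair.

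> **procedure** Process(item)
> 1. round the item, split it into alternatives, and add it to the buffer
> 2. **while** the buffer contains a batch **do**
> 3. &emsp;select a pair of the batch *// see Sections 5.1 and 6.1*
> 4. &emsp;*merge* it: by a fair coin, delete one alternative and double the other's mass
> 5. move every item with no light alternative from the buffer to the array

**Figure 1: Processing one item.**

**Space.** An item with a light alternative owns a pair: its masses sum to 1, so it has an even number of alternatives of least mass. When no batch exists, the buffer therefore holds fewer than $bH$ items. Each has fewer than $2b$ light alternatives per level, and at most $1/p$ other alternatives.

In the tuple-level model an item has fewer than four alternatives per level. Indeed, its total mass at levels $v$ and above starts below $4\cdot2^{-v}$ and never grows. So the buffer takes $O(bH^3)$ bits in the tuple-level model, and $O(bH^2(bH+1/p))$ bits in general.

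**Accuracy.** Fix a function $f$ from worlds to $[e^{-\ell},1]$. Let $Z$ be its expectation under the current masses of all items, including those that have not yet arrived. With several streams, we analyze their merges one stream after another. Let $Z_0$ be the initial value of $Z$, after rounding, and $Z_{\rm end}$ its final value.

Consider a pair whose alternatives each have mass $q$. Let $u$ and $u'$ be the conditional expectations of $f$ given that the first, or the second, is drawn. A merge changes $Z$ to $Z\pm q(u-u')$, so $Z$ is a martingale. Call the pair *safe for $f$* if
$$q(u+u')\le\gamma_*Z,\qquad\text{where }\gamma_*=\epsilon_0^2/(10^4H\ell).$$
The number of merges can exceed $N$, so it is not enough that each change is small. We charge all the changes to a bounded amount of entropy.

LEMMA 4.1. *If every pair is safe for $f$ when it is merged, then $\Pr[|Z_{\rm end}-Z_0|>\epsilon_0Z_0]\le1/50$.*

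*Proof:* Let $\psi(y)=y\ln y$. For $|z|\le1$ we have $z^2\le\psi(1+z)+\psi(1-z)\le2z^2$. It follows that, for $a,a'>0$,
$$\frac{(a-a')^2}{4(a+a')}\le\frac{\psi(a)+\psi(a')}2-\psi\Big(\frac{a+a'}2\Big)\le\frac{(a-a')^2}{2(a+a')}.\tag{3}$$
Give each merge the charge $\Delta=q(u-u')^2/(u+u')$. By (3) and safety, the merge raises $\psi(Z)$ in expectation by at most $q^2(u-u')^2/Z\le\gamma_*\Delta$.

We claim that the merges at any one level $v$ have expected total charge at most $2\ell Z_0$. *Mark* both alternatives of a level-$v$ pair just before it is merged. They were unmarked until then, since a marked alternative is either deleted or leaves level $v$. Let $Y_i$ name the alternative drawn by item $i$ if that alternative is marked, and let $Y_i=*$ otherwise. Under the current masses, define
$$\Phi=\mathsf E\,\psi(\mathsf E[f\mid Y]).$$
Initially $\Phi=\psi(Z_0)\ge-\ell Z_0$, and always $\Phi\le0$.

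*No merge, at any level, decreases $\Phi$ in expectation.* For fixed marks, $\Phi$ is a sum of terms $\pi\,\psi(m/\pi)$, where $\pi=\Pr[Y=y]$ and $m=\mathsf E[f\,\mathbf 1\{Y=y\}]$. Each term is jointly convex in $(\pi,m)$. Both $\pi$ and $m$ are linear in the owner's vector of masses, and a merge preserves that vector in expectation.

*Marking a pair raises $\Phi$ by at least $\Delta/2$.* Let $i$ be the owner, and refine $Y_i$ in two steps. First reveal whether the drawn alternative belongs to the pair. By Jensen's inequality, this does not decrease $\Phi$. Then reveal which member it is. Let $a$ and $a'$ be the conditional expectations of $f$ given each member and $(Y_j)_{j\ne i}$. By independence, $\mathsf Ea=u$ and $\mathsf Ea'=u'$. By (3) and the Cauchy–Schwarz inequality, the second step gains at least
$$2q\,\mathsf E\frac{(a-a')^2}{4(a+a')}\ge\frac q2\cdot\frac{(u-u')^2}{u+u'}=\frac\Delta2 .$$

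These two facts prove the claim. Summing over the $H$ levels gives
$$\mathsf E\psi(Z_{\rm end})-\psi(Z_0)\le2\gamma_*H\ell Z_0 .$$
The left side, divided by $Z_0$, is the relative entropy of the density $Z_{\rm end}/Z_0$ on the coin tosses. Pinsker's inequality gives $\mathsf E|Z_{\rm end}/Z_0-1|\le2\sqrt{\gamma_*H\ell}=\epsilon_0/50$. Markov's inequality finishes the proof. ∎

The decoder treats the items left in the buffers exactly. It runs through their joint outcomes, sketches each as one more certain stream, and weights it by its probability. From now on, $\hat{\mathsf E}$, $\hat T$ and $\hat\mu$ include this averaging.

COROLLARY 4.2. *If the selected pairs are always safe for the test functions of a query, then the answer meets the $(\epsilon,\delta)$ guarantee with probability at least $2/3$.*

*Proof:* Apply Lemma 4.1 to each test function $f$, and condition on the merges. All outcomes of items in the arrays now have probability at least $p$. Apply Theorem 3.3 to the average of $f$ over the buffered items, which also lies in $[e^{-\ell},1]$. The hypotheses of Lemma 3.4 then fail with probability at most $4/50+1/10$. ∎

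## 5. ESTIMATING EXPECTATIONS

### 5.1 Selecting a Pair by Influence

THEOREM 5.1. *Let $F$ take values in $[0,1]$, and let $\kappa=\kappa_{\gamma_*/4,\,\delta_0}(F)$. Then*
$$\mathrm{Mean}_{\epsilon,\delta}(F)\le P\cdot\big(s_{\epsilon/4}(F)\,\kappa^{1+\theta}+\kappa^2\big).$$
*In the tuple-level model the term $\kappa^2$ can be omitted.*

*Proof:* Put $\gamma=\gamma_*/4$, $b=\kappa+1$ and $p=\min\{\gamma,1/(2b)\}$. The alternatives of a batch have total mass at most 1. So at most $\kappa$ of them are influential in the stream formed by their owners. Select a pair with no influential member.

Let $f=(F+\delta_0)/2$. For each member, the inequality of Definition 2.2 fails for every $C$. Averaging over the world $C$ of all the other items gives $qu\le(\gamma+q)Z\le2\gamma Z$, and likewise for $u'$. So the pair is safe, and Corollary 4.2 applies. The size is that of the buffer plus that of the array in Corollary 3.5. ∎

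### 5.2 Influential Alternatives Require Space

We first record an estimate that is used twice. Let $Y$ count the alternatives drawn from a set of total mass at most 1. Then $Y$ is a sum of independent indicators, one per item, so $\mathsf Ee^Y\le e^{e-1}$. Put $\Lambda=\ell+2$. For any $f$ with values in $[e^{-\ell},1]$,
$$\mathsf E[fe^Y]\le e^\Lambda\,\mathsf Ef,\qquad\text{and so, by Jensen's inequality,}\qquad\mathsf E[fY]\le\Lambda\,\mathsf Ef.\tag{4}$$

THEOREM 5.2. *There is a constant $c>0$ with the following property. If $F$ takes values in $[0,1]$, $0<\gamma\le1/10$ and $\epsilon'=c\gamma^2/\ell^2$, then*
$$\mathrm{Mean}_{\epsilon',\,\epsilon'\delta}(F)=\Omega\big((\gamma/\ell)^3\,\kappa_{\gamma,\delta}(F)\big).$$

*Proof:* Fix a stream with $b$ influential alternatives of total mass at most 1, witnessed by $C_1,\dots,C_b$. Let $Y_i$ indicate that the $i$th is drawn, and let $Y=\sum_iY_i$. Put $f_j=(F(G+C_j)+\delta)/2$ and $Z_j=\mathsf Ef_j$. Let $\mathsf E_j$ denote expectation under the density $f_j/Z_j$, and put $\pi_{ji}=\mathsf E_jY_i$. Then $\pi_{jj}>\gamma$. By (4), $\sum_i\pi_{ji}\le\Lambda$ and $\mathsf E_je^{Y/\Lambda}\le e$.

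Alice holds a random $\xi\in\{\pm1\}^b$. Let $\sigma=\gamma/(44\Lambda^2)$. She multiplies the mass of alternative $i$ by $e^{\sigma\xi_i}$, renormalizes each item, and sketches the resulting stream. The new distribution has density $e^{\sigma V}/D$, where $V=\sum_i\xi_iY_i$ and $D=\mathsf Ee^{\sigma V}\in[e^{-1},e^2]$. She also sends $D$ to relative accuracy $\epsilon'$.

Bob holds $j$ and adds the certain stream $C_j$. From the sketch he learns the new expectation $Z_j'$ of $f_j$ to relative accuracy $\epsilon'$. With the median of $O(\log(\ell/\gamma))$ copies, this fails with probability at most $\gamma/(8\Lambda)$.

We have $DZ_j'/Z_j=\mathsf E_je^{\sigma V}\le e$. Let $\lambda_j=\mathsf E_jV=\sum_i\xi_i\pi_{ji}$. Since $|V|\le Y$, $\sigma\le1/(2\Lambda)$ and $Y^2\le8\Lambda^2e^{Y/(2\Lambda)}$, Taylor's theorem gives
$$\Big|\frac{DZ_j'/Z_j-1}{\sigma}-\lambda_j\Big|\le\frac\sigma2\,\mathsf E_j[Y^2e^{\sigma Y}]\le4e\sigma\Lambda^2\le\frac\gamma4 .$$
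Bob knows $Z_j$ in advance. So if $c$ is small enough and the sketch succeeds, he obtains $\hat\lambda_j$ within $\gamma/2$ of $\lambda_j$. He clips it to $[-\Lambda,\Lambda]$, an interval that contains $\lambda_j$.

Averaging over $\xi$ gives $\mathsf E[\xi_j\lambda_j]=\pi_{jj}$. Therefore
$$\mathsf E[\xi_j\hat\lambda_j]\ge\gamma-\gamma/2-2\Lambda\cdot\gamma/(8\Lambda)=\gamma/4 .$$
Bob outputs a random sign with mean $\hat\lambda_j/\Lambda$. It equals $\xi_j$ with probability at least $1/2+\gamma/(8\Lambda)$. By the INDEX bound, Alice's message has $\Omega(b\gamma^2/\ell^2)$ bits. Its length is $O(\log(\ell/\gamma))$ times the size of the sketch. ∎

## 6. ESTIMATING TAIL PROBABILITIES

### 6.1 Selecting a Pair by the Needle Number

For tails, one selection must be safe for all thresholds. We look for a pair whose effect can usually be reproduced by many other pairs. Such a pair cannot account for much of the expectation of any ramp.

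Put $\eta=\epsilon/(8\ell)$. Then $d\eta<\ln2$, so every ramp satisfies
$$\phi_z((1+\eta)y)\le2\phi_z(y).\tag{5}$$
Let $k=k_\eta(F)$, $r=\lceil25\ell/\gamma_*\rceil$, $b=8kr+1$ and $p=1/(2b)$.

LEMMA 6.1. *Every batch contains a pair that is safe for all the functions $\phi_z(F)$. The pair can be chosen knowing only $F$, the parameters, and the batch's owners.*

*Proof:* **Standing out.** Take a set $K$ of pairs of the batch, and fix the outcomes $y$ of their owners. For a multiset $C$ and $j\in K$, consider the two worlds obtained from $C+y$ by making the owner of $j$ draw one member of $j$. Let $\mathrm{val}_C(j)$ be the larger of their $F$-values. Say that $j$ *stands out* in $K$ if, for some $C$ of size at most $N$ minus the number of owners,
$$\mathrm{val}_C(j)>(1+\eta)\max\Big\{F(C+y),\max_{j'\in K\setminus\{j\}}\mathrm{val}_C(j')\Big\}.$$
From each pair that stands out, take its better move for its own $C$. These moves form a needle set on $y$. So at most $k$ pairs stand out.

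**The choice.** Order the batch at random. Call the first pair $0$, and cut the rest into blocks $K_1,\dots,K_r$ of size $8k$. Given the outcomes $X$, call a block $K_a$ *bad* if $0$ stands out in $K_a\cup\{0\}$. By symmetry, as in the sampling lemma [11], this has probability at most $k/(8k+1)$ for each fixed $X$. So there is an order for which the expected number of bad blocks, over $X$, is at most $r/8$. Fix such an order and select its pair $0$. This choice depends only on the owners.

**Few blocks are bad.** Let $i$ own pair $0$. Call a value of $X_i$ *good* if, conditioned on it, the expected number of bad blocks is at most $r/4$. By Markov's inequality, $X_i$ is good with probability at least $1/2$.

Given $X_i$, the events that the blocks are bad are independent. If the owners are all different, these events depend on disjoint sets of items. If the owners are all equal, the events are determined. By Hoeffding's inequality, given a good value of $X_i$, more than $r/2$ blocks are bad with probability at most $e^{-r/8}\le e^{-\ell}$.

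**Safety.** Let $f=\phi_z(F)$. Let $h_j(X)$ be the larger value of $f$ on the two worlds obtained from $X$ by making the owner of $j$ draw a member of $j$. Let $U_j$ be the sum $u+u'$ for pair $j$. Then $\mathsf Eh_j\le U_j\le2\mathsf Eh_j$.

If $K_a$ is not bad, take $C$ to be the world of all items other than the owners of $K_a\cup\{0\}$. Then (5) gives $h_0\le2f+2\sum_{j\in K_a}h_j$. When at most $r/2$ blocks are bad, averaging over the remaining blocks gives
$$h_0\le2f+\frac4r\sum_{j\ne0}h_j .$$
Now take expectations conditioned on $X_i$ being good. The function $h_0\le1$ does not depend on $X_i$, so its expectation is unchanged. The expectation of the right side at most doubles. Since $e^{-\ell}\le Z$, we obtain
$$\mathsf Eh_0\le4Z+\frac8r\sum_{j\ne0}U_j+e^{-\ell}\le5Z+\frac8r\sum_jU_j .$$
Let $Y$ count the drawn alternatives of the batch, whose total mass is at most 1. By (4), $q\sum_jU_j=\mathsf E[fY]\le\Lambda Z$. Using $q\le1/(16r)$ and $\ell\ge4$,
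$$qU_0\le\Big(10q+\frac{16\Lambda}r\Big)Z\le\frac{25\ell}rZ\le\gamma_*Z .$$
So pair $0$ is safe. ∎

Corollary 4.2 and the space bounds of Sections 3 and 4 now give the upper bound.

THEOREM 6.2. *For every aggregate $F$, with $k=k_{\epsilon/(8\ell)}(F)$,*
$$\mathrm{Tail}_{\epsilon,\delta}(F)\le P\cdot\big(s_{\epsilon/4}(F)\,k^{1+\theta}+k^2\big).$$
*In the tuple-level model the term $k^2$ can be omitted.*

Theorems 5.1 and 6.2 bound space only. For a general $F$, their selection rules are exhaustive searches.

### 6.2 Needles Require Space

THEOREM 6.3. *For every aggregate $F$,*
$$\mathrm{Tail}_{\epsilon,\delta}(F)\ge s_\epsilon(F)\qquad\text{and}\qquad\mathrm{Tail}_{\epsilon,\delta}(F)=\Omega\big(\min\{k_{3\epsilon}(F),\delta^{-1/2}\}\big).$$

*Proof:* On certain streams, comparing $\hat T(x)$ with $1/2$ gives an ordinary $\epsilon$-sketch.

For the second bound, take a $3\epsilon$-needle set of size $b\le(40\delta)^{-1/2}$ on a base $y$. (Subsets of needle sets are needle sets.) Put $q=1/(10b^2)$, so that $\delta\le q/4$. Alice holds a subset of the moves and streams one item per entry of $y$. The item makes each of her moves on that entry with probability $q$, and otherwise keeps the base outcome.

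Bob holds a move $e$ and adds its multiset $C$ as a certain stream. Since $(1+\epsilon)^2\le1+3\epsilon$, he can choose $x>0$ such that $F(C+y^e)\ge(1+\epsilon)x$, while the base and every other single move give values below $x/(1+\epsilon)$.

If Alice holds $e$, then $e$ alone occurs with probability at least $q(1-bq)\ge0.9q$. A correct answer is then at least $0.56q$. Otherwise, reaching $x/(1+\epsilon)$ takes at least two moves, which has probability at most $(bq)^2/2=q/20$. A correct answer is then at most $0.31q$. So Bob solves INDEX on $b$ bits. ∎

*Proof of Theorem 2.4:* Sufficiency follows from Theorems 5.1 and 6.2. For necessity in part 1, note that $k_\eta(F)\le MN$, and apply Theorem 6.3 with $\delta=1/(40M^2N^2)$.

For necessity in part 2, Theorem 5.2 bounds the influence number. Let $m_0\ge(MN)^{-O(1)}$ be a lower bound on the nonzero values of $F$. Run an $(\epsilon/4,\epsilon m_0/4)$-mean sketch on certain streams, and round answers below $m_0/2$ to zero. This gives $F$ within a factor $1\pm\epsilon/2$, so $s_\epsilon(F)$ is small. ∎

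### 6.3 The Two Costs Can Multiply

The lower bound takes the larger of $s$ and $k$, while the upper bound multiplies them. No general upper bound can avoid the product.

THEOREM 6.4. *Let $a\ge1$ and $w\ge\max(a,200)$ be integers. In the tuple-level model there is a Boolean aggregate, with $M,N=O(aw)$, such that $s_\epsilon=O(a\log w)$ and $k_\eta=O(w\log w)$ for all $\epsilon$ and $\eta$, but $\mathrm{Tail}_{1/10,\,1/w}=\Omega(aw)$.*

*Proof:* Let $b=\lfloor aw/200\rfloor$. The domain consists of the *data tuples* $[b]$ and two special tuples, whose multiplicities in a world we call $i$ and $c$. Fix functions $h_1,\dots,h_b:[b]\to\mathbb Z_w$. Let $F(G)=1$ exactly when all of the following hold:

- $i\in[b]$;
- $G$ has at most $a$ data tuples, counted with multiplicity;
- either $i$ is among these tuples, or their $h_i$-values sum to $c$ modulo $w$.

An ordinary sketch stores the two counts, together with up to $a$ data tuples or an overflow flag.

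The moves of a needle set have distinct effects, so at most four involve special tuples. At most $a+1$ delete data tuples, since all the deleted tuples lie in the base. Let $I$ be the set of data tuples that are inserted, and let $m=|I|$. For each $t\in I$, the needle condition gives a pair $(i_t,c_t)$ such that $\{i_t\}\cup h_{i_t}^{-1}(c_t)$ meets $I$ exactly in $t$. These pairs are distinct.

Choose the $h_i$ at random. For fixed $I$ and fixed pairs, the $m(m-1)$ conditions $h_{i_t}(t')\ne c_t$, for $t'\ne t$, all hold with probability at most $e^{-m(m-1)/w}$. There are at most $(b^2w)^m$ choices of $I$ and the pairs. So for some choice of the $h_i$, no such $I$ has size $\lceil w\ln(b^2w)\rceil+2$. This bounds the needle number.

Alice streams $\langle t,100/w\rangle$ for each $t$ in her subset of $[b]$. Bob adds special tuples that encode his index $i$ and a uniform $c\in[w]$. Suppose Alice holds $i$. By Markov's inequality, fewer than $a$ other tuples appear with probability at least $1/2$, so $\Pr[F=1]\ge50/w$. Suppose she does not. Then $\Pr[F=1]$ averages at most $1/w$ over $c$, so it is at most $10/w$ for at least nine tenths of the values of $c$. A query at $x=1/2$ therefore solves INDEX with probability at least $0.6$. ∎

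All outcomes in these streams have probability at least $p=100/w$. So the factor $p^{-1-\theta}$ in Corollary 3.5 cannot be replaced by $p^{-1+\theta}$ either.

## 7. TAILS OF THE FREQUENCY MOMENTS

Let $F_\alpha(G)=\sum_tf_t^\alpha$, where $f_t$ is the multiplicity of $t$ and $0^0=0$.

THEOREM 7.1. *For each fixed $\alpha\ge0$, the table lists the models in which each tail of $F_\alpha$ has small sketches.*

| | $0\le\alpha<1$ | $\alpha=1$ | $1<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|---|
| Upper tail | both | both | neither | neither |
| Lower tail | tuple-level only | both | both | neither |

*Proof:* Small ordinary sketches exist for $0\le\alpha\le2$ [3, 7, 12], while $\alpha>2$ requires $M^{\Omega(1)}$ bits [6]. Also, $F$ and $1/F$ have the same ordinary sketch size. By Theorem 2.4, it remains to examine needle numbers for $\alpha\le2$. Let $\eta\le1$, and let $W=C+y$ be the world that witnesses a move of a needle set.

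**The positive entries.** For $\alpha\le1$, a move raises $F_\alpha$ by at most 1. So an upper-tail needle has $F_\alpha(W)<1/\eta$. For $\alpha\le2$, a move lowers $F_\alpha$ by at most $\max\{1,\alpha f_t^{\alpha-1}\}\le2\sqrt{F_\alpha(W)}$, where $t$ is its source. So a lower-tail needle has $F_\alpha(W)<16/\eta^2$.

In both cases, $W$ has at most $D=\lceil16/\eta^2\rceil$ distinct tuples. The base is part of $W$, so the moves have at most $D+1$ different source outcomes. Moves with the same source outcome have different targets.

For lower tails in the tuple-level model, only deletions lower $F_\alpha$. So there are at most $D$ moves.

For the other positive entries, suppose that more than $D+2$ moves share a source outcome. Take one of them, $e$, whose target is not $\bot$, and let $W$ be its witness. Some other move $e'$ among them has a target tuple that does not occur in $W$. Inserting that tuple adds exactly 1. Inserting any tuple adds at most 1 if $\alpha\le1$, and at least 1 if $\alpha\ge1$. So $e'$ does at least as well as $e$ for the upper tail when $\alpha\le1$, and for the lower tail when $\alpha\ge1$. This contradicts the needle condition. Hence the needle number is at most $(D+1)(D+2)$.

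**The negative entries.** For the upper tail with $\alpha>1$, the moves of Example 2.3 compare the value $2^\alpha$ with values at most 2. For the lower tail with $\alpha<1$ in the value-level model, take the one-entry base $(M)$ and a move to each $t<M$. With $C=\{t\}$, the move to $t$ gives $2^\alpha$, while the base and all other moves give 2. In each case, for a constant $\eta>0$, the needle number is at least $\min(M,N)-1$. ∎

The expectation of $F_2$ has a small sketch [9, 14]. For its upper tail, sampling $O(1/(\epsilon^2\delta))$ whole worlds already has nearly the best possible dependence on $\delta$.

THEOREM 7.2. *Let $h=\lfloor1/(3\epsilon)\rfloor$ and $M,N\ge h+1/\delta$. In either model, $\mathrm{Tail}_{\epsilon,\delta}(F_2)=\Omega(\delta^{-1+1/h})$.*

*Proof:* Let $q=10\delta$ and $b=\lfloor\delta^{1/h}/q\rfloor$. Alice streams $\langle t,q\rangle$ for each $t$ in her subset of $[b]$. Bob adds $h$ certain copies of his index and queries $x=(h+1)^2/(1+\epsilon)$. Since $(1+\epsilon)^2\le1+1/h$, we have $x/(1+\epsilon)\ge h^2+h$.

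If Alice holds the index, then $F_2\ge(h+1)^2$ with probability at least $q$. A correct answer is then at least $8\delta$. Otherwise, $F_2\ge h^2+h$ requires $h$ of her tuples to appear, which has probability at most $(bq)^h\le\delta$. A correct answer is then at most $2.1\delta$. So Bob solves INDEX on $b$ bits. ∎

## 8. REFERENCES

[1] A. Abdullah, S. Daruki, and J. M. Phillips. Range counting coresets for uncertain data. In *SoCG*, 2013.

[2] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. In *PODS*, 2012.

[3] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[4] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM*, 49(4), 2002.

[5] S. Arumugam, F. Xu, R. Jampani, C. Jermaine, L. L. Perez, and P. J. Haas. MCDB-R: Risk analysis in the database. *PVLDB*, 3, 2010.

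[6] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Computer and System Sciences*, 68(4), 2004.

[7] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *RANDOM*, 2002.

[8] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025. arXiv:2411.03451.

[9] G. Cormode and M. Garofalakis. Sketching probabilistic data streams. In *SIGMOD*, 2007.

[10] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1), 1998.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

[12] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3), 2006.

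[13] T. S. Jayram, S. Kale, and E. Vee. Efficient aggregation algorithms for probabilistic data. In *SODA*, 2007.

[14] T. S. Jayram, A. McGregor, S. Muthukrishnan, and E. Vee. Estimating statistical aggregates on probabilistic data streams. In *PODS*, 2007.

[15] J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. arXiv:2102.11575, 2021.

[16] A. McGregor and S. Muthukrishnan. Estimating aggregate properties on probabilistic streams. arXiv:cs/0612031, 2006.

[17] C. Nair and Y. N. Wang. Evaluating hypercontractivity parameters using information measures. In *ISIT*, 2016.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] C. Ré and D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB Journal*, 18(5), 2009.

[20] A. Sharma and S. Velusamy. Characterizing streaming decidability of CSPs via non-redundancy. arXiv:2604.21922, 2026.
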